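# OPTIMAL SELECTION FROM VERY MANY REGRESSION ESTIMATES WHEN THE ERRORS HAVE FEW MOMENTS

Claude

*Autonomous unpublished manuscript*

We find how many linear estimates of a regression function can be compared by the criterion of Burman and Chen, or by cross-validation, without loss of asymptotic optimality. The errors may be heteroscedastic, and their tails need only be of order $t^{-q}$ for some $q>2$. The admissible number is often the exponential of a power of the sample size, and our bound is sharp. Least squares, kernel and nearest neighbor estimates serve as applications.

*Key words and phrases.* Nonparametric regression, asymptotic optimality, heavy tails, cross-validation.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$ and that $m(x)=E(Y|X=x)$ is bounded. We are given $K_n$ linear estimates of $m$, with conditional risks $V_n(k)$, and we wish to choose one whose loss is asymptotically the smallest. Burman and Chen (1989, Theorem 4.4) did this for heteroscedastic errors by minimizing a reweighted residual sum of squares. They assume a conditional moment of order $q$, where $q\ge8$ is a multiple of 4, and their other assumptions imply

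$$\sum_k (nV_n(k))^{-q/4}\to_P0. \tag{1.1}$$

If the risks are of order $N/n$, this allows $o(N^{q/4})$ estimates.

In this paper we determine the true limit. Let the errors have tails of order $t^{-q}$, for any real $q>2$, and let the smallest risk be of order $N/n$, where $N\to\infty$ and $N=o(n)$. Under conditions on the weights given in Section 4, the same rule is optimal if

$$\begin{aligned}K_n&=o(N^{q-1}) &&\text{when } N=O(n^{1/q}),\\ \log K_n&=o\big(r\log(n/N)\big)&&\text{when } N/n^{1/q}\to\infty,\end{aligned}\tag{1.2}$$

where

$$r=\begin{cases}(N^q/n)^{1/(q-1)},&N\le n^{1/2},\\ n^{(q-2)/(2q-2)},&n^{1/2}\le N\le n^{q/(2q-2)},\\ (N^q/n^2)^{1/(q-2)},&N\ge n^{q/(2q-2)}.\end{cases}\tag{1.3}$$

In neither line of (1.2) can $o$ be replaced by $O$, however small the constant.

Conditions like (1.1) appear in Li (1987) and, for heteroscedastic errors, in Andrews (1991). Arlot (2009), Saumard (2013) and Navarro and Saumard (2017) proved oracle inequalities with leading constant tending to 1 in heteroscedastic regression with random design, for polynomially many models. Under finitely many moments, the inequalities of Baraud (2000) and Gendre (2014) also concern polynomial collections. Peng (2025) treats Mallows averaging under four moments. Exponentially large collections have been handled for Gaussian or sub-Gaussian errors, e.g., by Birgé and Massart (2007) and Peng (2026).

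Under heavy tails, the closest work on large collections concerns empirical risk minimization over a fixed class of functions; see Mitchell and van de Geer (2009), Han and Wellner (2019) and Kuchibhotla and Patra (2022). There each candidate contributes a linear form in the errors. For linear forms, the first line of (1.3) and the logarithm in (1.2) can be read off the maximal inequality of Basu and Kuchibhotla (2025). Our candidates are computed from the responses on which they are judged, so each also contributes a quadratic form. These forms produce the other two lines of (1.3). We know of no earlier determination of this threshold.

Section 2 describes the criterion and our condition on the family of estimates. Section 3 gives the applications. The main theorems, their assumptions and the technical tools are in Section 4, and Section 5 evaluates the bounds in an example. Sections 6 and 7 contain the proofs for Sections 4 and 3, respectively.

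## 2. General method and goal

Let $X$ take values in $I\subset R^p$, with distribution $F$ and empirical distribution $F_n$. Put $\varepsilon_j=Y_j-m(X_j)$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. Throughout the paper $m$ is bounded and, for some $q>2$,

$$\sup_xP(|Y-m(X)|>t\mid X=x)\le C_0t^{-q}\qquad\text{for all } t>0. \tag{2.1}$$

This is weaker than a bounded conditional moment of order $q$. The estimates are

$$\hat m_k(x)=\sum_{j=1}^nw_{kj}(x)Y_j,\qquad k\in D_n,\quad \operatorname{card}(D_n)=K_n,$$

where the weights may depend on $\underline X_n=(X_1,\dots,X_n)$ in any measurable way.

*Notation and conventions.* The norms of $L^2(F)$ and $L^2(F_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. The cardinality of a set $S$ is $|S|$. The symbols $O_p$ and $o_p$ are uniform in $k\in D_n$. Generic positive constants are written $c,C,C'$, and $a\asymp b$ means $ca\le b\le Ca$.

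Let $\tilde m_k=E(\hat m_k|\underline X_n)$, $L_n(k)=\|\hat m_k-m\|^2$ and $V_n(k)=E(L_n(k)|\underline X_n)$, which we take to be positive. With $h_{kj}=w_{kj}(X_j)$, let $\hat k$ minimize

$$T_n(k)=n^{-1}\sum_j\big(Y_j-\hat m_k(X_j)\big)^2\,\Xi(h_{kj}),$$

where $\Xi(0)=1$ and $\Xi'(0)=2$. The rule of Burman and Chen is $\Xi(h)=1+2h$. For least squares and kernel estimates, $\Xi(h)=(1-h)^{-2}$ gives leave-one-out cross-validation. We call $\hat m_{\hat k}$ *optimal* if

$$L_n(\hat k)/\min_kL_n(k)\to_P1\quad\text{and}\quad V_n(\hat k)/\min_kV_n(k)\to_P1. \tag{2.2}$$

For $0<v\le1$ define

$$\tau_n(v)=\operatorname{median}\{v^{-1/(q-1)},\ n^{1/(2q-2)},\ v^{-1/(q-2)}\},$$

$$r_n(v)=n\tau_n(v)^{-q},\qquad \Phi_n(v)=r_n(v)\log(e/v),$$

and put $\Phi_n(v)=\Phi_n(1)$ for $v>1$. Then $r_n(N/n)$ is the number in (1.3). We say that positive numbers $\{v_k:k\in D_n\}$ satisfy (C) if

$$\sum_k\min\big\{(nv_k)^{1-q},\ \exp(-\delta\Phi_n(v_k))\big\}\to_P0\qquad\text{for every }\delta>0. \tag{C}$$

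The function $\Phi_n$ increases on the first and third ranges in (1.3), and varies by a bounded factor on the second. Hence, with constants depending only on $q$,

$$\Phi_n(v')\ge c\,\Phi_n(v)\ \text{ for } v'\ge v/2,\qquad \Phi_n(v)\le Cnv. \tag{2.3}$$

So (C) is unchanged when the $v_k$ are replaced by numbers of the same order. It also implies $\sum_k\exp(-\delta nv_k)\to_P0$ for every $\delta>0$. Our goal is to prove (2.2) when $\{V_n(k)\}$ satisfies (C).

**REMARK 2.1.** The following count explains $r_n$. With tails of order $t^{-q}$, about $r=n\tau^{-q}$ errors exceed $\tau$. They can add $r\tau$ to a linear form with bounded coefficients. They can add $\min(r\tau^2,vr^2\tau^2)$ to a quadratic form with entries at most $v$ and bounded row sums. The least $r$ for which one of these amounts reaches $nv$ is $r_n(v)$. There are $\binom nr$ possible positions for these errors, and for $1\le r\le n/2$ the logarithm of this number is of order $\Phi_n(v)$.

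## 3. Applications

In this section $I=[0,1]^p$, the density of $X$ lies between two positive constants, and $\sigma^2$ is bounded away from zero. Each estimate has a nonrandom dimension $\lambda_k\ge1$ and a population version $m_k$, defined below. We put

$$v_k=\lambda_k/n+\|m_k-m\|^2.$$

To ensure that every neighborhood receives its share of the design points, we use the condition

$$\sum_k\lambda_k\exp(-\delta n/\lambda_k)\to0\qquad\text{for every }\delta>0. \tag{D}$$

For example, if $n^\alpha\le\lambda_k\le n^{1-\alpha}$ with $1/q<\alpha\le1/2$, then (C) and (D) hold for every bounded $m$ as soon as

$$\log K_n=O\big(n^{(q\alpha-1)/(q-1)}\big). \tag{3.1}$$

### 3.1. Least squares method

Let $\psi_k=(\psi_{kt})$ be a nonrandom vector of $\lambda_k$ functions, and let $A_k=\int\psi_k\psi_k'\,dF$. Let $\hat m_k$ be the least squares fit in the span of these functions, and $m_k$ the projection of $m$ on that span in $L^2(F)$.

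**THEOREM 3.1.** *Suppose that the following hold with one constant $C$ for all $n$ and $k$:*

(i) *$\sum_t|\psi_{kt}|\le C$ and $F(\psi_{kt}\ne0)\le C/\lambda_k$. For each $t$, $\psi_{kt}\psi_{ku}\equiv0$ for all but $C$ values of $u$.*

(ii) *The absolute row sums of $A_k^{-1}$ are at most $C\lambda_k$.*

*If $\{v_k\}$ satisfies* (C) *and* (D) *holds, then $\hat m_{\hat k}$ is optimal.*

*Conditions* (i) *and* (ii) *hold for piecewise polynomials of fixed degree on partitions into rectangles of comparable volumes. They also hold for tensor product splines of fixed degree whose knot spacings are comparable within each coordinate.*

**REMARK 3.1.** Consider the equispaced families of Burman and Chen, where $k=(k_1,\dots,k_p)$, $\lambda_k\asymp k_1\cdots k_p\le n^{1-\alpha}$ for some $\alpha>0$, and $\|m_k-m\|>0$ for every $k$. Since $\sum_k\lambda_k^{1-q}<\infty$, dominated convergence gives (C). Thus any moment of order greater than 2 suffices in place of the eighth. Under (3.1), one may also choose among a superpolynomial number of placements of the knots.

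### 3.2. Kernel method

Let $B_k=\prod_{i=1}^p[-a_{ki},a_{ki}]$ and $\lambda_k\asymp(a_{k1}\cdots a_{kp})^{-1}$. For a fixed $0<c_0\le1$, let $\kappa_k$ be any measurable function with

$$c_01\{y-x\in c_0B_k\}\le\kappa_k(x,y)\le1\{y-x\in B_k\}.$$

Thus the shape of the kernel, and its bandwidths within a fixed factor, may vary from place to place. Put

$$\hat m_k(x)=\frac{\sum_j\kappa_k(x,X_j)Y_j}{\sum_j\kappa_k(x,X_j)},\qquad m_k(x)=\frac{\int\kappa_k(x,y)m(y)\,dF(y)}{\int\kappa_k(x,y)\,dF(y)}.$$

**THEOREM 3.2.** *If $\max_{k,i}a_{ki}\to0$, $\{v_k\}$ satisfies* (C) *and* (D) *holds, then $\hat m_{\hat k}$ is optimal.*

**REMARK 3.2.** Burman and Chen assume all moments for kernel estimates. Their Remark 3.4 leaves unspecified how $\alpha$ must depend on the number of moments otherwise. By (3.1), $\alpha>1/q$ suffices for every polynomial grid of bandwidths.

### 3.3. Nearest neighbor method

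Here an index is a measurable integer valued function $k(\cdot)$ with $n/\lambda_k\le k(x)\le Cn/\lambda_k$. The estimate $\hat m_k(x)$ averages the responses at the $k(x)$ design points nearest to $x$. We let $m_k(x)$ be the $F$-average of $m$ over the ball with center $x$ and $F$-measure $k(x)/n$.

**THEOREM 3.3.** *If $m$ is continuous, $\min_k\lambda_k\to\infty$, $\{v_k\}$ satisfies* (C) *and* (D) *holds, then $\hat m_{\hat k}$ is optimal.*

## 4. Main results

### 4.1. Results under general assumptions

The conditions (B1)–(B4) on the weights are listed after the theorems.

**LEMMA 4.1.** *If* (B1)–(B4) *hold and $\{V_n(k)\}$ satisfies* (C), *then*

$$L_n(k)=V_n(k)(1+o_p(1))\quad\text{and}\quad T_n(k)-n^{-1}\sum_j\varepsilon_j^2=V_n(k)(1+o_p(1)).$$

Since $\sum\varepsilon_j^2$ does not depend on $k$, the main theorem follows at once.

**THEOREM 4.2.** *If* (B1)–(B4) *hold and $\{V_n(k)\}$ satisfies* (C), *then $\hat m_{\hat k}$ is optimal.*

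By (2.3) we obtain the statement made in Section 1.

**COROLLARY 4.3.** *Assume* (B1)–(B4), *and let $\min_kV_n(k)\ge cv_n$ with probability tending to 1, where $v_n\le1$ is nonrandom. Then $\hat m_{\hat k}$ is optimal in each of the following cases:*

(i) *$K_n=o((nv_n)^{q-1})$.*

(ii) *$(nv_n)^q/n\to\infty$ and $\log K_n=o(\Phi_n(v_n))$.*

One distribution, the same for all $n$, shows that these bounds cannot be improved.

**THEOREM 4.4.** *Let $X$ be uniform on $[0,1]$ and $Y=1+EZ-Z$, where $Z$ is independent of $X$ and $P(Z>t)=t^{-q}$ for $t\ge1$. Let $v_n\to0$ and $nv_n\to\infty$. Suppose that for some $c_0>0$, along a sequence of sample sizes, either*

(i) *$(nv_n)^q=O(n)$ and $K_n\ge c_0(nv_n)^{q-1}$, or*

(ii) *$(nv_n)^q/n\to\infty$ and $\log K_n\ge c_0\Phi_n(v_n)$.*

*Then there are $c>0$ and families of at most $K_n$ least squares estimates, satisfying* (B1)–(B4) *and $V_n(k)\asymp v_n$, such that along this sequence*

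$$\liminf P\{L_n(\hat k)\ge(1+c)\min_kL_n(k)\}>0.$$

*In case* (ii) *the probability tends to 1.*

Without (B4) we have a weaker sufficient condition, which we do not claim to be sharp.

**THEOREM 4.5.** *Let $q>4$, assume* (B1)–(B3), *and put $u_k=\min(V_n(k),1)$. The conclusions of Lemma 4.1 and Theorem 4.2 hold if, for every $\delta>0$,*

$$\sum_k\min\big\{(nu_k)^{1-q/2},\ \exp(-\delta nu_k^{q/(q-2)}\log(e/u_k))\big\}\to_P0.$$

The conditions are as follows. Let $V_n^\circ(k)=E(\|\hat m_k-m\|_n^2\mid\underline X_n)$.

**(B1)** $\sup_x\sum_j|w_{kj}(x)|=O_p(1)$ and $\max_j\int|w_{kj}|\,d(F+F_n)=O_p(1/n)$.

**(B2)** $\max_j|h_{kj}|=o_p(1)$ and $\max_j|h_{kj}|+\sum_j\int w_{kj}^2\,d(F+F_n)=O_p(V_n(k))$.

**(B3)** $V_n^\circ(k)-V_n(k)=o_p(V_n(k))$.

**(B4)** $\sup_x\max_j|w_{kj}(x)|=O_p(V_n(k))$.

**REMARK 4.1.** Theorem 4.5 contains Theorem 4.4 of Burman and Chen, who take $\sigma^2$ bounded away from zero. Their (A7) is (B1). Their (A4)(ii) and (A5) give (B2), and their (A5) and (A9) give (B3). Their Lemma 4.5 gives (1.1), and $q/2-1>q/4$. Condition (B4) is additional. It asks of all weights the bound that they impose on the diagonal ones, and it holds for the estimates of Section 3.

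**REMARK 4.2.** Theorem 4.4 concerns the criteria $T_n$ and the worst family of a given size and risk. It does not exclude larger families with special structure, or other selection rules.

### 4.2. Technical results

Besides the inequalities of Hoeffding and Bernstein, we use the following known results. Their constants are absolute, except in (ii).

**THEOREM 4.6.** (i) [Fuk and Nagaev (1971).] *If the $Z_i$ are independent and centered, $\sum EZ_i^2\le B$, $x>0$ and $a\ge1$, then*

$$P\Big(\Big|\sum Z_i\Big|>x\Big)\le\sum P(|Z_i|>x/a)+2e^a\big(1+x^2/(aB)\big)^{-a}.$$

(ii) [Burkholder (1973), with Minkowski's inequality.] *For martingale differences $d_i$ and $a\ge2$, $(E|\sum d_i|^a)^{2/a}\le C_a\sum(E|d_i|^a)^{2/a}$.*

(iii) [de la Peña and Montgomery-Smith (1995).] *Let the $X_i$ be independent, let $(X_i')$ be an independent copy of $(X_i)$, and let the $f_{ij}$ take values in a separable Banach space. Then*

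$$P\Big(\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big\|>Cx\Big)\le CP\Big(\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j')\Big\|>x\Big).$$

(iv) [Adamczak (2015), Theorem 2.3, for $M_1$; Giné, Latała and Zinn (2000), Theorem 3.3, with (iii), for $M_2$.] *Let the $\xi_i$ be independent and centered, with $|\xi_i|\le s$ and $E\xi_i^2\le1$. Let $A$ be symmetric, with zero diagonal and operator norm at most 1. Put $\alpha_1=\max|a_{ij}|$, $\alpha_2=\max_i\sum_ja_{ij}^2$ and $\alpha_3=\sum_{i,j}a_{ij}^2$. Then $P(|\xi'A\xi|>x)\le C\exp(-c\max(M_1,M_2))$, where*

$$M_1=\frac1{s^2}\min\Big\{\frac{x^2}{\alpha_3},x\Big\},\qquad M_2=\min\Big\{\frac{x^2}{\alpha_3},\ x,\ \Big(\frac{x^2}{s^2\alpha_2}\Big)^{1/3},\ \Big(\frac{x}{s^2\alpha_1}\Big)^{1/2}\Big\}.$$

(v) [Talagrand's inequality; see Klein and Rio (2005).] *Let $Z_1,\dots,Z_n$ be independent centered elements of a separable Hilbert space, with $\|Z_j\|^2\le a$ and $E\langle f,Z_j\rangle^2\le b\|f\|^2$ for all $f$. With probability at least $1-e^{-x}$,*

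$$\Big\|\sum Z_j\Big\|^2\le C\Big(\sum E\|Z_j\|^2+nbx+ax^2\Big).$$

The next lemma is a form of the deletion method of Janson and Ruciński (2004). For a vector $z$, let $z^S$ be obtained by setting the coordinates in $S$ to zero, and let $z_S=z-z^S$.

**LEMMA 4.7.** *Let $z$ have independent nonnegative coordinates, and let $\Pi$ be a polynomial of degree at most 2 with nonnegative coefficients. Suppose that $E\Pi(z)\le\rho x$, where $x>0$ and $\rho\le1$. For any $d>0$, with probability at least $1-\rho^{d/2}$ there is a set $S$ with $|S|\le d$ and $\Pi(z^S)\le x$.*

Now let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with $P(|\varepsilon_i|>t)\le t^{-q}$. Let $E_R$ be the event that, for every $j$, the $j$th largest of the $|\varepsilon_i|$ is at most $R(n/j)^{1/q}$. Then

$$P(E_R^c)\le\sum_{j=1}^n\binom nj\Big(\frac j{nR^q}\Big)^j\le\sum_{j\ge1}(eR^{-q})^j, \tag{4.1}$$

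which is small for large $R$. The following lemma is the main step of the paper. The event $E_R$ is the same for all estimates, so its complement is counted only once.

**LEMMA 4.8.** *Let $0<v\le1$ and $N=nv$. Let $A$ be a symmetric matrix and $b$ a vector such that*

$$\max_i\sum_j|a_{ij}|\le1,\quad \sum_{i,j}a_{ij}^2\le N,\quad\sum_i|a_{ii}|\le N,\quad|b|_\infty\le1,\quad|b|^2\le N.$$

*Put $Q=\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon+b'\varepsilon$. For $\eta,R>0$ there are $\delta,C'>0$, depending only on $q,\eta,R$, with the following properties.*

(i) *If $\max_{i,j}|a_{ij}|\le v$, then*

$$P(|Q|>\eta N,\ E_R)\le C'\min\{N^{1-q},\ \exp(-\delta\Phi_n(v))\}.$$

(ii) *If $q>4$, then*

$$P(|Q|>\eta N,\ E_R)\le C'\min\{N^{1-q/2},\ \exp(-\delta nv^{q/(q-2)}\log(e/v))\}.$$

## 5. A numerical example

Take $q=8$, the smallest order admitted by Burman and Chen, and suppose that all risks are of order $N/n$. The table compares (1.1) with the sharp bound (1.2).

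| $N$ | Allowed by (1.1) | Allowed by Corollary 4.3 |
|---|---|---|
| $n^{1/10}$ | $K_n=o(n^{1/5})$ | $K_n=o(n^{7/10})$ |
| $n^{1/5}$ | $K_n=o(n^{2/5})$ | $\log K_n=o(n^{3/35}\log n)$ |
| $n^{1/2}$ | $K_n=o(n)$ | $\log K_n=o(n^{3/7}\log n)$ |
| $n^{5/9}$ | $K_n=o(n^{10/9})$ | $\log K_n=o(n^{3/7}\log n)$ |
| $n^{3/4}$ | $K_n=o(n^{3/2})$ | $\log K_n=o(n^{2/3}\log n)$ |

The last four rows correspond to the optimal rates of Stone (1982) for twice differentiable functions of 1, 4, 5 and 12 variables. In the third row, for instance, one may select $o(n^{3/7})$ tuning parameters jointly, each from a grid of $n$ values.

## 6. Proofs of the main results

**PROOF OF LEMMA 4.1.** By rescaling $Y$ we may take $C_0=1$. Fix $M$. We condition on a design for which the ratios that are $O_p(1)$ in (B1), (B2) and (B4) are all at most $M$, and $V_n^\circ(k)\le2V_n(k)$ for all $k$. Constants may depend on $M$. Drop the index $k$, and write $V=V_n(k)$ and $g=\tilde m_k-m$. By (B1), $|g|\le C$ and $V\le C$.

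For $\mu=F$ or $F_n$, put $G_{ij}=n\int w_iw_j\,d\mu$ and $b_j=2n\int w_jg\,d\mu$. The difference between $n\int(\hat m-m)^2d\mu$ and its conditional mean is

$$Q_\mu=\varepsilon'G\varepsilon-E(\varepsilon'G\varepsilon|\underline X_n)+b'\varepsilon.$$

By (B1), the absolute row sums of $G$ and the $|b_j|$ are at most $C$, and

$$|b|^2\le4\sum_j\Big(n\int|w_j|\,d\mu\Big)\Big(n\int|w_j|g^2\,d\mu\Big)\le CnV.$$

By (B2), $\operatorname{tr}G\le CnV$. Since $G$ is nonnegative definite with bounded operator norm, $\sum G_{ij}^2\le CnV$. By (B1) and (B4), $|G_{ij}|\le CV$. The coefficients of

$$Q_0=\sum_{i\ne j}w_j(X_i)\varepsilon_i\varepsilon_j+\sum_ig(X_i)\varepsilon_i$$

obey the same bounds once the matrix is symmetrized.

After division by a constant, Lemma 4.8(i) therefore applies to $Q_F$, $Q_{F_n}$ and $Q_0$, with $v=\min(V,1)$. Sum its bound over $k$ and use (C). Then let $R$ and $M$ grow, using (4.1). This gives

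$$|Q_F|+|Q_{F_n}|+|Q_0|=o_p(nV). \tag{6.1}$$

The first assertion follows.

Let $d_j=\hat m(X_j)-m(X_j)$. By (6.1) and (B3), $|d|^2=nV(1+o_p(1))$. The residuals are $\varepsilon_j-d_j$, and $\varepsilon'd=Q_0+\sum h_j\varepsilon_j^2$. Hence

$$nT_n(k)-|\varepsilon|^2=|d|^2-2Q_0+\sum_j(\Xi(h_j)-1-2h_j)\varepsilon_j^2+\sum_j(\Xi(h_j)-1)(d_j^2-2d_j\varepsilon_j).$$

Put $\bar h=\max_j|h_j|$, which is both $o_p(1)$ and $O_p(V)$. Since $|\varepsilon|^2=O_p(n)$, the first sum is $o_p(nV)$. The second is $O_p(\bar h|d|^2+\bar h|d||\varepsilon|)$. This is also $o_p(nV)$, because $\bar h=o_p(V^{1/2})$. □

**PROOF OF THEOREM 4.5.** Condition (B4) was used above only to bound individual matrix entries. The same proof applies with Lemma 4.8(ii). □

**PROOF OF THEOREM 4.4.** Write $v,\tau,r$ for $v_n,\tau_n(v_n),r_n(v_n)$. After decreasing $c_0$, we may assume that $N=nv$ is an integer. Number the observations in increasing order of $X$. Cut $[0,1]$ into $n$ equal intervals, remove the design points, and add $X_i$ to the $i$th piece. This gives sets $J_i\ni X_i$ with $F(J_i)=1/n$. Our estimates are constant on each $J_i$, and $m\equiv1$. So their losses under $F$ and $F_n$ coincide, as in a fixed design. For a set $S$ of indices put $\chi(S)=(\sum_S\varepsilon_i)^2/|S|$.

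In case (i), let $\theta=\ell=1$ and $t=N$. In case (ii) we have $r\to\infty$, and we let $\ell=\lceil\theta r\rceil$ and $t=(n/(2\ell))^{1/q}$, where $0<\theta\le1$. For large $n$,

$$\log\binom n\ell\le\ell\log(en/\ell)\le C\theta\,\Phi_n(v),$$

so we can fix $\theta$ such that $1+\binom n\ell\le K_n$. In this case $t\ell\ge\theta n\tau^{1-q}/2$, and $\ell=o(N)$ because $r\le Nv^{1/(q-1)}$. In both cases $t\to\infty$.

Call $i$ *marked* if $Z_i>t$. In case (ii) the number of marked indices is binomial with mean $2\ell$, so it is at least $\ell$ with probability tending to 1. A marked error is at most $-t/2$ for large $n$. Given the marks, the unmarked errors are independent, with mean $O(t^{1-q})$ and bounded variance. Thus, if $S$ is a function of the marks and contains at least $\ell$ marked indices,

$$\sum_S\varepsilon_i\le-t\ell/2+C|S|t^{1-q}+O_p(|S|^{1/2}). \tag{6.2}$$

*Case* (i), *and case* (ii) *with $v\le n^{-1/2}$.* Here $t\ell\ge\theta N/2$. With a set $S$ we associate the least squares fit that is zero on $\bigcup_SJ_i$ and constant elsewhere. If $|S|\asymp N$, then (B1)–(B4) hold and $nV_n(S)=|S|+\sigma^2$. Since $\Xi(h_j)=1+O(1/n)$, we have, uniformly in $S$,

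$$nL_n(S)=|S|+\chi(S^c),\qquad nT_n(S)-|\varepsilon|^2=|S|+2\sum_S\varepsilon_i-\chi(S^c)+O_p(1).$$

Our family consists of one set $S_0$ of size $N$ and further sets of size $\lceil(1+\theta/4)N\rceil$. In case (ii), take one such set containing each $\ell$-subset of $\{1,\dots,n\}$. In case (i), take as many disjoint such sets as $n$ and $K_n$ permit. Their union has at least $cN^q$ elements, each marked with probability $N^{-q}$.

Some set $S$ of the larger size then contains $\ell$ marked indices, with probability bounded away from zero in case (i) and tending to 1 in case (ii). For this set, (6.2) gives

$$nT_n(S)-|\varepsilon|^2\le(1-\theta/4)N+o_p(N).$$

On the other hand, both $nT_n(S_0)-|\varepsilon|^2$ and $nL_n(S_0)$ equal $N+o_p(N)$. So $S_0$ is not selected, and $nL_n(\hat k)\ge(1+\theta/4)N$, as required.

*Case* (ii) *with $v>n^{-1/2}$.* Here $\tau^{2q-2}\le n$ and $\tau^{q-2}\le1/v$. Let $\mathcal P_0$ divide $\{1,\dots,n\}$ into $N$ consecutive blocks of sizes $\lfloor1/v\rfloor$ or $\lceil1/v\rceil$. For each $\ell$-subset $U$, choose a permutation that carries $\{1,\dots,\ell\}$ onto $U$ and fixes every index outside these two sets. Let $\mathcal P_U$ be the image of $\mathcal P_0$.

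Our estimates are the block averages for these partitions. They satisfy (B1)–(B4), with $nV_n=\sigma^2N$ and $h_j=v(1+o(1))$. Moreover,

$$nL_n(\mathcal P)=\sum_{S\in\mathcal P}\chi(S),\qquad nT_n(\mathcal P)=\big(|\varepsilon|^2-nL_n(\mathcal P)\big)(1+2v+o(v)).$$

Consequently

$$nL_n(\hat k)\ge\max_U nL_n(\mathcal P_U)-o_p(N). \tag{6.3}$$

Let $U$ consist of the first $\ell$ marked indices, and let $S$ be the union of the blocks of $\mathcal P_U$ that meet $U$. Then $|S|\le\ell+\lceil1/v\rceil$, so

$$(t\ell)^2/|S|\ge c\min(n\tau^{2-q},\ n^2v\tau^{2-2q})\ge cN.$$

Also $|S|t^{1-q}=2t\ell|S|/n=o(t\ell)$. By (6.2), $\chi(S)\ge cN$ with probability tending to 1. By the Cauchy–Schwarz inequality, the blocks inside $S$ contribute at least $\chi(S)$ to $nL_n(\mathcal P_U)$.

All but at most $2\ell$ blocks of $\mathcal P_0$ are blocks of $\mathcal P_U$ outside $S$. Fix $2<a<q$. By Theorem 4.6(ii), $E\chi^{a/2}\le C$ for each block of $\mathcal P_0$. By Hölder's inequality, the $2\ell$ largest values of $\chi$ over these blocks have sum $O_p(\ell^{1-2/a}N^{2/a})=o_p(N)$. Therefore

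$$nL_n(\mathcal P_U)\ge nL_n(\mathcal P_0)+cN-o_p(N).$$

Lemma 4.1, applied to $\mathcal P_0$ alone, gives $nL_n(\mathcal P_0)=\sigma^2N(1+o_p(1))$. Now (6.3) completes the proof. □

**PROOF OF LEMMA 4.7.** Let $\ell=\lfloor d/2\rfloor+1$. Consider the ordered $\ell$-tuples of terms of $\Pi$ in which no two terms share a variable, and let $W$ be the sum of their products. By independence, $EW\le(\rho x)^\ell$.

Any $\ell-1$ or fewer terms involve at most $d$ variables. If no set $S$ as in the lemma exists, the terms avoiding these variables have sum greater than $x$. Summing over one place of the tuple at a time gives $W\ge x^\ell$. By Markov's inequality this has probability at most $\rho^\ell\le\rho^{d/2}$. □

**PROOF OF LEMMA 4.8.** Here $C$ depends only on $q$ and $R$, while $c$ and $C'$ may also depend on $\eta$. It suffices to treat deviations larger than $C\eta N$, for $\eta<1$. We may assume $N\ge1$, since otherwise the bounds are trivial by (2.3). Let $A_0$ be $A$ with its diagonal removed, and let $\bar A$ be the matrix of absolute values of the entries of $A_0$. Both have operator norm at most 1. Write

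$$Q=\varepsilon'A_0\varepsilon+b'\varepsilon+D,\qquad D=\sum a_{ii}(\varepsilon_i^2-E\varepsilon_i^2).$$

*Step 1. Splitting the errors.* Let $s\ge2$. Put $\zeta_i=\varepsilon_i$ if $|\varepsilon_i|>s$, and $\zeta_i=E(\varepsilon_i\mid|\varepsilon_i|\le s)$ otherwise. Let $\xi=\varepsilon-\zeta$ and $z_i=|\zeta_i|$. The $z_i$ are independent. Given $\zeta$, the $\xi_i$ are independent and centered, with $|\xi_i|\le2s$ and variances at most $C$. Since $E\varepsilon_i=0$,

$$z_i\le|\varepsilon_i|1\{|\varepsilon_i|>s\}+Cs^{1-q},\qquad Ez_i\le Cs^{1-q},\qquad Ez_i^2\le Cs^{2-q}. \tag{6.4}$$

On $E_R$, at most $nR^qs^{-q}$ errors exceed $s$ in absolute value. Summing the bounds that define $E_R$ gives, for $a=1,2$ and every set $S$,

$$\sum_Sz_i^a\le Cn^{a/q}|S|^{1-a/q},\qquad\sum_{i=1}^nz_i^a\le Cns^{a-q}. \tag{6.5}$$

Let $u$ be a function of $\zeta$. Where $|u|^2\le CN$, Hoeffding's inequality and the exponent $M_1$ of Theorem 4.6(iv) give

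$$P(|\xi'A_0\xi+u'\xi|>\eta N\mid\zeta)\le C'\exp(-cN/s^2). \tag{6.6}$$

If also $\max|a_{ij}|\le v$, then $\alpha_1,\alpha_2\le v$ in Theorem 4.6(iv). Note that $(Nn/s^2)^{1/3}\ge\min(N,\sqrt n/s)$. So Bernstein's inequality and the exponent $M_2$ give

$$P(|\xi'A_0\xi+u'\xi|>\eta N\mid\zeta)\le C'\exp\Big(-c\min\Big\{N,\ \frac{\sqrt n}s,\ \frac N{s|u|_\infty}\Big\}\Big). \tag{6.7}$$

*Step 2. The diagonal in part* (i). Take $s$ to be a large constant, and recall that $|a_{ii}|\le v$. By (6.4) and (6.5), the sum $\sum|a_{ii}|\varepsilon_i^21\{|\varepsilon_i|>s\}$ is at most $\eta N$, both in expectation and on $E_R$. By Hoeffding's inequality, $\sum a_{ii}\varepsilon_i^21\{|\varepsilon_i|\le s\}$ is within $\eta N$ of its mean, except with probability $2e^{-cn}$. By (2.3), this is within both bounds of part (i).

*Step 3. The polynomial bounds.* Since $\sum|b_i|^q\le N$, Theorem 4.6(i) with $a=q$ gives

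$$P(|b'\varepsilon|>\eta N)\le C'N^{1-q}.$$

In part (i), take $s=\gamma n^{1/(2q-2)}$, with $\gamma$ so large that (6.5) gives $|z|_1\le\eta\sqrt n$ on $E_R$. Whenever the latter inequality holds, $|\zeta'A_0\zeta|\le v|z|_1^2\le\eta N$. Moreover, $u=2A_0\zeta$ then satisfies

$$|u|_\infty\le2v\sqrt n,\qquad|u|^2\le|u|_\infty|u|_1\le4N.$$

By (6.7), and because $n\ge N$,

$$P(|\varepsilon'A_0\varepsilon|>2\eta N,\ E_R)\le C'\exp\big(-c\min\{N,n^{(q-2)/(2q-2)}\}\big)\le C'N^{1-q}.$$

In part (ii), apply Theorem 4.6(ii) with $a=q-2$ to the differences $2\varepsilon_i\sum_{j<i}a_{ij}\varepsilon_j$, and again to the inner sums. This gives $E|\varepsilon'A_0\varepsilon|^{q-2}\le CN^{(q-2)/2}$. Markov's inequality yields the bound $C'N^{1-q/2}$.

The summands of $D$ have total variance at most $CN$, and the $i$th exceeds $y$ in absolute value with probability at most $C|a_{ii}|y^{-q/2}$. So Theorem 4.6(i) gives the same bound for $D$.

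*Step 4. Deleting the influential errors.* We turn to the exponential bounds. Let $\tau=\tau_n(v)$ in part (i) and $\tau=v^{-1/(q-2)}$ in part (ii), and put $r=n\tau^{-q}$. In both parts the bound to be proved is $C'(v/e)^{\delta r}$. We always have $\tau^{1-q}\le v$, and we are in one of two cases:

(I) We are in part (i), and $\tau^{2q-2}\ge n$.

(II) $\tau^{2-q}=v$.

Take $s=\gamma\tau^{3/4}$ with $\gamma\ge2$, and let $\beta=(q-2)/(4q-4)$. Define

$$\Pi(z)=\sum|b_i|z_i+\sum|a_{ii}|z_i^2+z'\bar Az+|\bar Az|^2.$$

We have $|b|_1\le n\sqrt v$, $s^{1-q}\le\gamma^{1-q}v^{3/4}$ and $s^{2-q}\le\gamma^{2-q}v^{3\beta}$. Independence and (6.4) give

$$E\Pi(z)\le C\big(n\sqrt v\,s^{1-q}+Ns^{2-q}+ns^{2-2q}\big)\le C\gamma^{2-q}Nv^\beta.$$

Also $E(\bar Az)_i\le Cs^{1-q}$. Fix $\gamma$ so large that

$$E\Pi(z)\le\eta N(v/e)^\beta,\qquad E(\bar Az)_i\le(v/e)^\beta\quad\text{for all } i. \tag{6.8}$$

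By (6.5), we can fix $\theta>0$ such that on $E_R$ every set with $|S|\le\theta r$ satisfies

$$|z_S|_1\le\eta n\tau^{1-q}\le\eta N,\qquad|z_S|^2\le\eta n\tau^{2-q}. \tag{6.9}$$

Both $\gamma$ and $\theta$ depend only on $q,\eta,R$. Put $\pi=(v/e)^{\beta\theta r/2}$. By Lemma 4.7, except with probability $\pi$ there is a set $S$ with $|S|\le\theta r$ and $\Pi(z^S)\le\eta N$. We claim that on $E_R$, apart from a further exceptional event in case (I),

$$\sum|b_i|z_i\le2\eta N,\qquad|\bar Az|^2\le4\eta N,\qquad z'\bar Az\le5\eta N. \tag{6.10}$$

The first inequality follows from (6.9). For the others we use

$$|\bar Az|\le\sqrt{\eta N}+|\bar Az_S|,\qquad z'\bar Az\le\eta N+2z_S'\bar Az.$$

In case (II), $|\bar Az_S|^2\le|z_S|^2\le\eta N$, and (6.10) follows by the Cauchy–Schwarz inequality.

In case (I), (6.9) gives $|z_S|_1\le\eta\min(N,\sqrt n)$. Hence

$$|\bar Az_S|^2\le|\bar Az_S|_\infty|\bar Az_S|_1\le v|z_S|_1^2\le\eta N.$$

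Now apply Lemma 4.7 to each linear form $(\bar Az)_i$, with $x=1$. Except with probability $n\pi$, each $i$ has its own set $S_i$ with $|S_i|\le\theta r$ and $(\bar Az^{S_i})_i\le1$. Then, on $E_R$,

$$|\bar Az|_\infty\le1+v\max_i|z_{S_i}|_1\le1+v\sqrt n. \tag{6.11}$$

So $z_S'\bar Az\le2\eta N$, and (6.10) holds in this case too.

*Step 5. The exponential bounds.* With $u=2A_0\zeta+b$,

$$\varepsilon'A_0\varepsilon+b'\varepsilon=(\zeta'A_0\zeta+b'\zeta)+(\xi'A_0\xi+u'\xi).$$

The events (6.10) and (6.11) depend on $\zeta$ only. Under (6.10), the first bracket is at most $7\eta N$ in absolute value, and $|u|\le5\sqrt N$.

In case (II) we bound the second bracket by (6.6), whose exponent is $cN/s^2\ge cr\tau^{1/2}$. In case (I), (6.11) gives $|u|_\infty\le3+2v\sqrt n$. So the exponent in (6.7) is at least

$$c\min(N,\sqrt n)/s\ge cn\tau^{1-q}/s\ge cr\tau^{1/4}.$$

Both exponents are at least $cr\log(e/v)$, because $\tau\ge v^{-1/(q-1)}$.

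In part (ii) we must still bound $D$. For the set $S$ of Step 4,

$$\sum|a_{ii}|\varepsilon_i^21\{|\varepsilon_i|>s\}\le\Pi(z^S)+|z_S|^2\le2\eta N,$$

and the left side has mean at most $\eta N$ by (6.8). The variables $a_{ii}\varepsilon_i^21\{|\varepsilon_i|\le s\}$ are bounded by $s^2$ and have total variance at most $Cs^2N$. So Bernstein's inequality again gives the exponent $cN/s^2$.

It remains to absorb the factor $n$ in the exceptional probability of case (I). There $n\le\tau^{2q-2}\le v^{-(2q-2)/(q-2)}$. Hence $n\pi\le\pi^{1/2}$ as soon as $r$ exceeds a constant $r_0$.

If $r\le r_0$, we use the polynomial bound of part (i) instead. From $r\le Nv^{1/(q-1)}$ we get $N^{1-q}\le r^{1-q}v$. For $\delta\le1/r_0$, since $N\ge1$ and $r^{-r}$ is bounded,

$$N^{1-q}\le(N^{1-q})^{\delta r}\le r^{(1-q)\delta r}v^{\delta r}\le C'(v/e)^{\delta r}.\qquad\square$$

## 7. Proofs for the applications

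We write $\lambda,v$ for $\lambda_k,v_k$, and drop $k$ elsewhere when convenient. By (D), $\max_k\lambda_k/n\to0$. Call an event *negligible* if its probability is at most $C'(\lambda e^{-cn/\lambda}+e^{-cnv})$, with constants free of $n$ and $k$. By (C) and (D), the union of such events over $k$ has probability tending to zero. Below, $\eta\in(0,1)$ is arbitrary and $C$ does not depend on it.

Let $U(x)=\sum_j\sigma^2(X_j)w_j(x)^2$. For each method we prove the following, the inequalities holding for all $k$ with probability tending to 1.

(a) (B1) holds, and $\sup_{x,j}|w_j(x)|\le C\lambda/n$.

(b) $\int U\,dF_n\asymp\lambda/n$ and $\int U\,d(F_n-F)=o_p(\lambda/n)$.

(c) $|m_k|\le C$ and $\int(\tilde m_k-m_k)^2\,d(F+F_n)=o_p(v)$.

These suffice. Indeed, Bernstein's inequality gives $\|m_k-m\|_n^2-\|m_k-m\|^2=o_p(v)$. With (b) and (c), this shows that $V_n(k)\asymp v$ and that (B3) holds. Then (a) gives (B1), (B2) and (B4), and Theorem 4.2 applies.

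We use Theorem 4.6(v) with $x=\eta\min(nv,n/\lambda)$. If $\|Z_j\|^2\le C\lambda$, $E\langle f,Z_j\rangle^2\le C\|f\|^2$ and $E\|Z_j\|^2\le\omega\lambda$, then outside a negligible event

$$\Big\|n^{-1}\sum Z_j\Big\|^2\le C(\omega\lambda/n+\eta v). \tag{7.1}$$

**PROOF OF THEOREM 3.1.** Let $\hat A=\int\psi\psi'\,dF_n$. By (i) and Bernstein's inequality, outside a negligible event $F_n(\psi_t\ne0)\le C/\lambda$ for all $t$, and the absolute row sums of $\hat A-A$ are at most $\eta/\lambda$. For small $\eta$, (ii) and a Neumann series bound the absolute row sums of $\hat A^{-1}$ by $C\lambda$. Also $\|f\|_n^2=(1+O(\eta))\|f\|^2$ for every $f$ in the span of $\psi$.

Since $w_j(x)=n^{-1}\psi(x)'\hat A^{-1}\psi(X_j)$ and $\int|\psi_t|\,d(F+F_n)\le C/\lambda$, we obtain (a). The same calculation with $A$ gives $|m_k|\le C$. Next,

$$\int U\,dF_n=n^{-1}\sum\sigma^2(X_j)h_j\asymp\lambda/n,$$

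because $\sum h_j=\lambda$. Each $w_j$ lies in the span of $\psi$, so (b) follows.

Let $Z_j=\lambda^{1/2}\psi(X_j)(m-m_k)(X_j)$, which is centered. Since $\tilde m_k-m_k$ is the empirical projection of $m-m_k$,

$$\|\tilde m_k-m_k\|_n^2\le C\Big|n^{-1}\sum Z_j\Big|^2.$$

The operator norm of $A$ is at most $C/\lambda$ by (i). So (7.1) applies with $\omega=Cv$, and (c) follows.

It remains to check (i) and (ii) in the examples. For piecewise polynomials, use monomials rescaled to each rectangle. Then $\lambda A$ is block diagonal, with blocks of fixed size whose eigenvalues lie between positive constants.

For splines, use tensor product B-splines, for which (i) is immediate. The eigenvalues of $\lambda A$ lie between positive constants by the $L^2$ stability of B-splines [DeVore and Lorentz (1993), Chapter 5]. We argue as in Demko, Moss and Smith (1984). For small $c$,

$$(\lambda A)^{-1}=c\sum_{j\ge0}(\mathrm{Id}-c\lambda A)^j.$$

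The $j$th power has operator norm at most $\rho^j$, for a fixed $\rho<1$, and at most $C(j+1)^p$ nonzero entries in each row. This gives (ii). □

For the other two methods, divide $I$ into congruent boxes whose $i$th sides lie between $c_0a_i/2$ and $c_0a_i$. Let $\Gamma$ be the event that the $F_n$-measure of every box is between half and twice its $F$-measure. By Bernstein's inequality, $\Gamma^c$ is negligible. On $\Gamma$, every translate of $B$ has $(F+F_n)$-measure at most $C/\lambda$, and $F_n(x+c_0B)\ge c/\lambda$ for all $x\in I$.

**LEMMA 7.1.** *Let $\phi$ be nonrandom, with $|\phi(x,y)|\le C\lambda1\{y-x\in B\}$. Put $\omega=\lambda^{-1}\iint\phi^2\,dF\,dF$ and $\Delta(x)=\int\phi(x,y)\,d(F_n-F)(y)$. For large $n$, outside a negligible event,*

$$\int\Delta^2\,d(F+F_n)\le C(\omega\lambda/n+\eta v).$$

**PROOF.** Let $\mu=F$, or let $\mu=F_n$ on $\Gamma$. Then $\int\phi(x,y)^2\,d\mu(x)\le C\lambda$. Both $\int|\phi(x,y)|\,d\mu(x)$ and $\int|\phi(x,y)|\,dF(y)$ are bounded, so the Cauchy–Schwarz inequality gives

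$$\int\Big(\int|f(x)\phi(x,y)|\,d\mu(x)\Big)^2dF(y)\le C\int f^2\,d\mu.$$

Let $\bar\phi(x,y)=\phi(x,y)-\int\phi(x,\cdot)\,dF$. The bound on $\|\Delta\|^2$ is (7.1) for $Z_j=\bar\phi(\cdot,X_j)$ in $L^2(F)$.

For $\|\Delta\|_n^2$, write $\Delta(X_i)=n^{-1}\sum_j\bar\phi(X_i,X_j)$. The terms with $j=i$ contribute at most $C\lambda^2/n^2\le\eta v$. In the other terms, Theorem 4.6(iii), applied in $R^n$, lets us replace $X_j$ by $X_j'$.

Now condition on $\underline X_n$. By Hoeffding's inequality, outside a negligible event $\Gamma$ occurs and

$$\lambda^{-1}\iint\phi(x,y)^2\,dF(y)\,dF_n(x)\le\omega+\eta.$$

Apply (7.1) to the vectors $Z_j=(\bar\phi(X_i,X_j')1\{i\ne j\})_{i\le n}$, with the norm $n^{-1/2}|\cdot|$. Since $\lambda/n\le v$, the lemma follows. □

**PROOF OF THEOREM 3.2.** Put

$$\hat f(x)=\lambda\int\kappa(x,y)\,dF_n(y),\qquad\hat s(x)=\lambda\int\kappa(x,y)^2\sigma^2(y)\,dF_n(y),$$

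and define $f_k,s_k$ in the same way with $F$. On $\Gamma$, all four functions lie between positive constants. Since $w_j(x)=\lambda\kappa(x,X_j)/(n\hat f(x))$, we obtain (a) and $U=(\lambda/n)\hat s/\hat f^2$.

By Lemma 7.1, $\hat f-f_k$ and $\hat s-s_k$ are $o_p(1)$ in $L^2(F+F_n)$. By Hoeffding's inequality, $\int s_kf_k^{-2}\,d(F_n-F)=o_p(1)$. This proves (b).

For (c), take $\phi(x,y)=\lambda\kappa(x,y)(m(y)-m_k(x))$, so that $\tilde m_k-m_k=\Delta/\hat f$. Extend $m$ by zero outside $I$. Since $\kappa\le1$ and $m_k(x)$ is the $\kappa$-weighted mean of $m$,

$$\omega\le\lambda\iint\kappa(x,y)(m(y)-m(x))^2\,dF(y)\,dF(x)\le C\sup_{z\in B}\int(m(x+z)-m(x))^2\,dx.$$

The right side tends to zero uniformly in $k$, by continuity of translation in $L^2$. Lemma 7.1 gives (c). □

**PROOF OF THEOREM 3.3.** Let $\kappa(x,\cdot)$ be the indicator of the closed ball that defines $m_k(x)$. This is a kernel as in Section 3.2, with $a_i\asymp\lambda^{-1/p}$, and we keep the notation of the last proof. On $\Gamma$, the $k(x)$ nearest neighbors of $x$ lie within distance $C\lambda^{-1/p}$ of $x$. This gives (a). Clearly $U(x)\asymp1/k(x)\asymp\lambda/n$.

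The set of these neighbors and the set of design points in the ball are nested. Their sizes are $nf_k(x)/\lambda$ and $n\hat f(x)/\lambda$. Hence

$$U=(\lambda/n)f_k^{-2}\{\hat s+O(|\hat f-f_k|)\},$$

and (b) follows as before. By the same nesting and the uniform continuity of $m$,

$$|\tilde m_k-m_k|\le C|\Delta|+o(1)|\hat f-f_k|.$$

We have seen that $\int\Delta^2\,d(F+F_n)=o_p(v)$, and Lemma 7.1 gives $\int(\hat f-f_k)^2\,d(F+F_n)=O_p(v)$. This proves (c). □
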